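\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
{\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Sch}{\mathbf{S}}
\newcommand{\Hh}{\mathbf{H}}

\begin{document}

\title{Searching the Nodes of a Graph:\\ A Short Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of \emph{searchers} has to catch an invisible, arbitrarily fast
\emph{evader} who occupies the \emph{nodes} of a finite connected graph.
Kehagias, Hollinger and Gelastopoulos proposed the randomized algorithm GSST
for this problem and showed that two of its variants, uniform GSST-R and
uniform GSST-LW, are \emph{probabilistically complete}: after $M$ iterations
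they return a minimal rooted internal monotone connected search with
probability at least $1-\alpha^{M}$, where $\alpha<1$ depends on the graph.

We give a short proof of this theorem. A run that imitates an optimal search
with the optimal number of searchers either has a searcher to spare or stands
in \emph{exactly the same position} as that search, and in both cases it can
make the next move. The proof gives an explicit $\alpha$ and shows minimality
among all monotone connected node searches. We also give short proofs of two
companion results: every edge clearing search is node clearing; and on trees
the node and edge games coincide for rooted internal searches that are
monotone in either game (assuming, in the edge game, that the first slide
clears its edge).
\end{abstract}

\section{Introduction}

This paper concerns \emph{graph search}, a model of pursuit in which a few
searchers sweep a graph in order to find an evader whom they cannot see. There
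are two natural places for the evader to hide.

\begin{enumerate}
\item He may hide in the \emph{nodes}, as in the rooms of a building.
Following \cite{KHG} we call this \emph{node search}; in much of the
literature that name denotes a different game.

\item He may hide in the \emph{edges}, as in the passages of a cave. This is
\emph{edge search}.
\end{enumerate}

\noindent For robots one wants searches that are \emph{internal} (searchers
travel along edges), \emph{monotone} (cleared ground is never lost) and
\emph{connected} (the cleared ground is in one piece), or IMC for short.

We briefly review the earlier work. Edge search goes back to Parsons
\cite{Parsons}, and connected edge search of trees was solved by Barri\`ere et
al.\ \cite{Barriere}. Counting the nodes on the boundary of the cleared region
is a standard tool; see Bienstock and Seymour \cite{BS} and, for monotone
connected \emph{mixed} search, Best et al.\ \cite[Lemma 3]{Best}. The closest
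work is that of Kehagias, Hollinger and Gelastopoulos \cite{KHG}. They
introduced GSST (\emph{Guaranteed Search by Spanning Tree}), which repeatedly
clears a graph along a random spanning tree and keeps the best result. Their
main theorem \cite[Theorem 5.9]{KHG} says that the variants uniform GSST-R and
uniform GSST-LW are probabilistically complete. Completeness is also treated
in the journal article \cite{HKS}. We have not had access to its full text, so
our comparisons are with \cite{KHG}.

The proof in \cite{KHG} divides a run into phases. A first induction, with
three cases, describes how the searchers are distributed during each phase
(Lemma 5.6 there). A second induction compares the number of searchers, phase
by phase, with that of an optimal search (Lemma 5.8 there).

Our contribution is a proof of the same theorem that needs neither induction.
The \emph{main idea} is to disregard the searchers' whereabouts until the run
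has as many searchers as an optimal search. From then on, the run either has a
spare searcher or has its position completely forced, in which case it can
copy the optimal move. The spanning tree of clearing moves, and the
observation that the algorithm gets stuck only when all its searchers are
needed on the frontier, are taken from \cite{KHG}. What we add is the direct
comparison of positions. It also yields an explicit failure probability and
minimality among all monotone connected node searches, rooted and internal or
not. No result of \cite{KHG} is assumed.

Section \ref{sec2} contains the definitions. Sections \ref{sec3} and
\ref{sec4} give short proofs of the comparisons between node and edge search
in \cite[Theorems 3.3, 4.1, 4.2]{KHG}, correcting one exceptional case of the
last. Section \ref{sec5} proves the main theorem, Theorem \ref{main}, whose
proof \emph{does not depend on Sections \ref{sec3} and \ref{sec4}}. Section
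\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Basic concepts and notation}

Throughout, $\G=(V,E)$ is a finite connected simple graph with $N\geq2$ nodes.
A \emph{search schedule} $\Sch$ is a finite sequence of moves, made at times
$t=1,2,\dots$ and starting with no searchers in the graph. A move
\emph{places} a searcher on a node ($0\to v$), \emph{slides} one along an edge
($u\to v$), or \emph{removes} one. The \emph{position} records how many
searchers stand on each node, and a node is \emph{guarded} if it holds at
least one. A schedule \emph{uses} $K$ searchers if $K$ is the largest number
present at one time. It is \emph{internal} if it makes no removals, and
\emph{rooted} if all its placements are on one node, the \emph{root}.

\subsection{Node and edge search}

A schedule can be played in either of the two games of \cite{KHG}. In each,
whatever is not dirty is called clear.

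\medskip\noindent\textbf{The node game.} At time $0$ every node is
\emph{n-dirty}. After move $t$, a node is n-dirty iff it is joined to a node
that was n-dirty at time $t-1$ by a path (possibly a single node) all of whose
nodes are now unguarded. An edge is n-dirty iff it has an n-dirty end.

\medskip\noindent\textbf{The edge game.} At time $0$ every edge is
\emph{e-dirty}. After move $t$, the edge just traversed, if any, is declared
e-clear. Then, repeatedly, every edge sharing an unguarded end with an e-dirty
edge becomes e-dirty. A node is e-dirty iff it is unguarded and lies on an
e-dirty edge.

\medskip
We write $\G_{N}^{C}(t)$ and $\G_{E}^{C}(t)$ for the graphs of clear nodes and
edges at time $t$ in the two games. A schedule is \emph{node clearing} or
\emph{edge clearing} if the corresponding graph ends up equal to $\G$. It is
\emph{monotone} in the node game if no n-clear node ever becomes n-dirty, and
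monotone in the edge game if no edge is e-clear at one time and e-dirty at the
next. It is \emph{connected} in a game if the clear graph of that game is
connected for all $t\geq1$.

The least number of searchers used by a monotone connected node clearing
schedule is $s_{N}^{mc}(\G)$. The least numbers for IMC node clearing and IMC
edge clearing schedules are $s_{N}^{imc}(\G)$ and $s_{E}^{imc}(\G)$.

\section{Comparison of node and edge search}\label{sec3}

Here the schedule is unrestricted. By the rules of the edge game, at all times
\begin{equation}\label{star}
\text{every edge at an e-dirty node is e-dirty.}
\end{equation}

\begin{theorem}[{\cite[Theorem 3.3]{KHG}}]\label{compare}
For every schedule and every $t$ we have
$\G_{E}^{C}(t)\subseteq\G_{N}^{C}(t)$. In particular, an edge clearing
schedule is node clearing.
\end{theorem}

\begin{proof}
We show by induction that n-dirty nodes are e-dirty; the same statement for
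edges then follows from (\ref{star}). At time $0$ all nodes are e-dirty. Let
$y$ be n-dirty at time $t$. An unguarded path joins it to a node $x$ that was
n-dirty, hence e-dirty, at time $t-1$. Since $x$ is unguarded at both times,
move $t$ traverses no edge at $x$, so $x$ is still e-dirty. By (\ref{star}),
an unguarded neighbor of an e-dirty node is e-dirty. Following the path, we
find that $y$ is e-dirty.
\end{proof}

\section{Search on Trees}\label{sec4}

Let $\Hh(t)$ be the graph of all nodes visited and all edges traversed up to
time $t$. Rather than compare the two games move by move, we identify both
clear graphs with $\Hh(t)$.

\begin{theorem}[{cf.\ \cite[Theorems 4.1, 4.2]{KHG}}]\label{trees}
Let $\Sch$ be a rooted internal schedule on a tree. Suppose that either
\begin{enumerate}
\item[(a)] $\Sch$ is monotone in the node game, or
\item[(b)] $\Sch$ is monotone in the edge game, and its first slide leaves the
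traversed edge e-clear.
\end{enumerate}
Then $\G_{E}^{C}(t)=\G_{N}^{C}(t)=\Hh(t)$ for all $t$. Hence $\Sch$ is
monotone and connected in both games.
\end{theorem}

\begin{proof}
Every placement after the first is on a visited node, so $\Hh(t)$ is
connected. In a tree it therefore contains every edge between visited nodes.
Unvisited nodes are n-dirty, so Theorem \ref{compare} gives
\[
\G_{E}^{C}(t)\subseteq\G_{N}^{C}(t)\subseteq\Hh(t).
\]
All three are empty at time $0$. Assume that they are equal at time $t-1$. It
suffices to show that, at time $t$, no unguarded node of $\Hh(t)$ lies on an
edge outside $\Hh(t)$. For then no dirt spreads into $\Hh(t)$ in the edge
game, and all its edges and nodes are e-clear.

Suppose that $u$ is such a node and $uw$ such an edge. Then $w$ is unvisited,
so $u$ is n-dirty, which contradicts (a). Also $uw$ is e-dirty, so by
(\ref{star}) all edges at $u$ are e-dirty. Being unguarded, $u$ was not
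entered at time $t$ and so belongs to $\Hh(t-1)$. If $\Hh(t-1)$ has an edge,
it has one at $u$, and that edge was e-clear at time $t-1$. If it has none,
move $t$ is the first slide and it starts at $u$. Both alternatives contradict
(b).
\end{proof}

\begin{remark}
In place of our condition on the first slide, \cite[Theorem 4.2]{KHG} assumes
that an e-clear edge first appears at time $2$ or $3$ and lies at the root
$r$. This implies our condition, except for the opening $0\to r$, $r\to x$,
$x\to r$, where $x$ is a leaf and $r$ is not. In that case $r$ is n-dirty at
time $2$, so the node monotonicity asserted there fails. The equality
$\G_{E}^{C}(t)=\G_{N}^{C}(t)$ survives: the state at time $2$ is the one
produced by the single move $0\to x$, and later placements are on a visited
node, so the proof above applies from that point.
\end{remark}

\section{Search on Graphs}\label{sec5}

In this section ``clear'' and ``dirty'' refer to the node game. A move is
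\emph{safe} if it makes no clear node dirty. Whether a move is safe depends
only on the current position and the current set of clear nodes.

\subsection{Motivation}

The \emph{frontier} $\partial C$ of a set $C\subseteq V$ consists of the nodes
of $C$ that have a neighbor outside $C$. Searchers are needed on the frontier,
and any further searcher is free to travel.

\begin{lemma}\label{spare}
Let $C$ be the set of clear nodes at some time.
\begin{enumerate}
\item[(i)] Every node of $\partial C$ is guarded.
\item[(ii)] Suppose that $C$ induces a connected graph and more than
$|\partial C|$ searchers are present. Then for every edge $uv$ with $u\in C$
and $v\notin C$, some searcher can walk inside $C$ to $u$ and slide to $v$, by
safe moves only.
\end{enumerate}
\end{lemma}

\begin{proof}
An unguarded neighbor of a dirty node is dirty, which proves (i). For (ii),
keep one searcher on each node of $\partial C$ and send any other one. Every
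path entering $C$ meets $\partial C$, so all his moves are safe.
\end{proof}

\subsection{The GSST algorithms}

One iteration of \emph{uniform GSST} \cite[Section 5.2]{KHG} runs as follows.

\begin{enumerate}
\item Draw a spanning tree $\T$ of $\G$ and a root $r\in V$, uniformly and
independently. Place a searcher on $r$.

\item While the set $C$ of clear nodes is not $V$, \emph{select} an edge $uv$
of $\T$ with $u\in C$ and $v\notin C$.
\begin{enumerate}
\item If some searcher can safely walk inside $C$ to $u$ and slide to $v$, let
one such searcher do so.
\item Otherwise place a new searcher on $r$.
\end{enumerate}
\end{enumerate}

\noindent The algorithm performs $M$ independent iterations and returns a
schedule that uses the fewest searchers. We have followed the pseudocode of
\cite{KHG}, where step 2(b) is followed by a fresh selection. In the
accompanying text the new searcher crosses the edge already selected. Lemma
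\ref{spare} and Theorem \ref{main} apply verbatim to both readings.

The two variants differ in how they select among the eligible edges, of which
there are fewer than $N$.

\begin{enumerate}
\item \textbf{GSST-R} selects uniformly. Put $p=1/N$.

\item \textbf{GSST-LW} selects with probability proportional to $1/\lambda$,
where $\lambda$ is the Barri\`ere label of the edge in $\T$ rooted at $r$. The
label is $\max(\lambda_{1},\lambda_{2}+1)$, where
$\lambda_{1}\geq\lambda_{2}$ are the two largest labels of the edges
immediately below, and missing labels count as $0$. Each level adds at most
one, so $1\leq\lambda\leq N$. Put $p=1/N^{2}$.
\end{enumerate}

\noindent In both variants every eligible edge is selected with probability at
least $p$, whatever has happened before.

By construction the moves of an iteration form a rooted IMC schedule. Step
2(a) occurs at most $N-1$ times. So does step 2(b), because by Lemma
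\ref{spare}(ii) it cannot occur once $N$ searchers are present. Hence every
iteration clears $\G$ after at most $2N-2$ selections.

\subsection{Completeness}

Let $\tau(\G)$ be the number of spanning trees of $\G$.

\begin{theorem}\label{main}
With probability at least $1-\alpha^{M}$, where
\[
\alpha=1-\frac{p^{\,2N-2}}{N\,\tau(\G)}\in(0,1),
\]
uniform GSST-R returns a rooted IMC node clearing schedule that uses exactly
$s_{N}^{mc}(\G)$ searchers. The same holds for uniform GSST-LW, with its own
value of $p$. Such a schedule is, in particular, a minimal rooted IMC node
clearing schedule.
\end{theorem}

\begin{proof}
Fix a monotone connected node clearing schedule $\Sch$ that uses
$K=s_{N}^{mc}(\G)$ searchers. Let it clear the nodes in the order
$v_{1},\dots,v_{N}$, and put $C_{i}=\{v_{1},\dots,v_{i}\}$. For $i<N$ choose
an edge $e_{i}$ from $C_{i}$ to $v_{i+1}$. One exists because $\Sch$ is
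connected; if $\Sch$ clears $v_{i+1}$ by a slide, take the edge of that slide.
These edges form a spanning tree $\T$.

Say that an iteration \emph{follows} $\Sch$ if it draws $\T$ and the root
$v_{1}$, and selects $e_{i}$ whenever its clear set is $C_{i}$. There are at
most $2N-2$ selections, so this has probability at least $1-\alpha$. Hence,
with probability at least $1-\alpha^{M}$, some iteration follows $\Sch$.

It remains to show that such an iteration never places a $(K+1)$-th searcher.
Suppose that it has $K$ searchers and clear set $C_{i}$, and selects $e_{i}$.

\smallskip\noindent\textbf{I.} If $K>|\partial C_{i}|$, step 2(a) applies by
Lemma \ref{spare}(ii).

\smallskip\noindent\textbf{II.} If $K\leq|\partial C_{i}|$, look at $\Sch$
just before it clears $v_{i+1}$. Both $\Sch$ and the iteration have clear set
$C_{i}$, and both guard all of $\partial C_{i}$ with at most $K$ searchers. So
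$K=|\partial C_{i}|$ and \emph{they are in the same position}: one searcher on
each node of $\partial C_{i}$, and no others. Since $\Sch$ already has $K$
searchers, its next move is not a placement. It is therefore the slide along
$e_{i}$, which is safe because $\Sch$ is monotone. The iteration can make the
same slide, so step 2(a) applies again.

\smallskip
Thus the returned schedule uses at most $K$ searchers. Being monotone and
connected, it cannot use fewer.
\end{proof}

\begin{remark}
It matters that \emph{every} selection agrees with $\Sch$, including those
that end in step 2(b). Consider the tree with edges $ra,ad,rb,rc$. Two
searchers can clear it in the order $r,a,d,b,c$. Under the pseudocode reading,
an iteration rooted at $r$ that selects $ra,ra,rb,ad,rb,rc$ clears the nodes
in the same order and along the same edges, but uses three searchers. So the
comparison in \cite[Lemma 5.8]{KHG}, which looks only at the clearing moves,
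requires the other reading.
\end{remark}

Finally we recover the equality of search numbers on trees
\cite[Corollary 4.8]{KHG}. Only here do we use an outside result, due to
Barri\`ere et al.\ \cite{Barriere}: \emph{every tree $\T$ has an IMC edge
clearing schedule with $s_{E}^{imc}(\T)$ searchers, in which all searchers are
first placed on one node and the first slide clears an edge at that node.}

\begin{corollary}
For every tree $\T$ we have $s_{N}^{imc}(\T)=s_{E}^{imc}(\T)$.
\end{corollary}

\begin{proof}
By Theorem \ref{trees}(b), the schedule of Barri\`ere et al.\ is an IMC node
clearing schedule. Conversely, Theorem \ref{main} provides a rooted IMC node
clearing schedule with $s_{N}^{mc}(\T)\leq s_{N}^{imc}(\T)$ searchers. By
Theorem \ref{trees}(a), it is an IMC edge clearing schedule.
\end{proof}

\section{Conclusion}\label{sec6}

The completeness of uniform GSST-R and GSST-LW comes down to one dichotomy: a
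run that follows an optimal search, with the optimal number of searchers, has
either a spare searcher or the very position of that search. We close with two
comments on the scope of the argument.

\begin{enumerate}
\item \textbf{Other variants.} The proof uses only that every tree, root and
eligible edge has probability bounded away from zero. It does not cover the
depth-first tree generator or the purely label-driven selection rules of
\cite{KHG}, which need not have this property.

\item \textbf{Running time.} Our value of $1-\alpha$ is extremely small, since
it accounts for just one optimal search. It does not explain the good
experimental performance reported in \cite{KHG}.
\end{enumerate}

\end{document}
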